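# Convergence Analysis of the Residual of Basis-Preconditioned Krylov Methods for Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inexact interior point method may solve its augmented system by a Krylov method with a block triangular preconditioner built from a basis $B$ of the constraint matrix $A$. If the preconditioned eigenvalues lie in $[1,\kappa]$, then $O(\sqrt\kappa)$ steps halve the residual in one particular norm, which depends on the scaling matrix $\Theta$. We ask how many steps the best Krylov method needs in other norms, in exact arithmetic, if the bound must hold for every $\Theta$.

In the Euclidean norm, $O(\sqrt\kappa\,(\ell\log\log\kappa+\log\kappa\chi))$ steps suffice. Here $\ell$ bounds the number of nonzeros in a column of any simplex tableau of $A$, and $\chi$ bounds the absolute row and column sums of these tableaux. The bound is sharp in the worst case up to logarithmic factors. For a maximum weight basis the worst case is $\chi^2$ steps up to logarithmic factors, against $O(\chi)$ in the scaled norm.

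In the norms $\|\Theta_B^\beta r\|$, with $0<\beta<1/2$ fixed, $\ell$ disappears and $O(\kappa^{1/(4\beta)}\log\kappa\chi)$ steps suffice. For node-arc incidence matrices we show that the optimal exponent of $\kappa$ is $\pi/(4\arccos(1-2\beta))$.

**Keywords:** Inexact Interior Point Methods, Basis Preconditioner, Krylov Methods, Weighted Projections.

## 1 Introduction

We consider the linear systems which arise when a primal-dual interior point method is applied to

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Let $\Theta=\operatorname{diag}(x_i/s_i)$, where $s$ is the dual slack, and partition $A=[B,N]$ with $B$ nonsingular. The augmented matrix and the preconditioner of [1, 2] are

$$K=\begin{bmatrix}-\Theta_B^{-1}&&B^T\\&-\Theta_N^{-1}&N^T\\B&N&\end{bmatrix},\qquad P=\begin{bmatrix}&&B^T\\&-\Theta_N^{-1}&N^T\\B&N&\end{bmatrix}.$$

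In those papers $B$ is a *maximum weight basis*: its columns are chosen greedily in order of decreasing $\theta_i$. With the starting point used there, every residual has the form $[r^j,0,0]$, where

$$r^j=\phi_j(H)r^0,\qquad H=I+M,\qquad M=\Theta_B^{-1}T\Theta_NT^T,\qquad T=B^{-1}N, \tag{1}$$

and $\phi_j$ is a polynomial of degree at most $j$ with $\phi_j(0)=1$. The matrix $H$ is similar to $I+WW^T$, where $W=\Theta_B^{-1/2}T\Theta_N^{1/2}$. Throughout, $\kappa\ge3$ is an upper bound on its eigenvalues.

Al-Jeiroudi and Gondzio [1, Theorem 2.2] state that the preconditioned conjugate gradient (PCG) method satisfies, in the Euclidean norm,

$$\|r^j\|\le\min_{\deg\phi\le j,\ \phi(0)=1}\ \max_{\lambda\in\operatorname{spec}H}|\phi(\lambda)|\ \|r^0\|. \tag{2}$$

This estimate contains no factor involving $\operatorname{cond}(\Theta_B)$, which may grow without bound during the optimization. However, its proof treats $I+WW^T$ as self-adjoint in the $\Theta_B^{-1}$ inner product, and (2) is false. Take

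$$T=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad\Theta_B=\Theta_N=\operatorname{diag}(1,\delta),\qquad H=\begin{bmatrix}2+\delta&\delta\\1&2\end{bmatrix},\qquad r^0=\begin{bmatrix}1\\0\end{bmatrix}.$$

As $\delta\to0$, the right side of (2) with $j=1$ tends to zero, while the smallest possible $\|r^1\|$ tends to $1/\sqrt5$. The analysis of the outer iteration in [1] assumes only that a stopping test is met, so it is unaffected.

The example leaves a question. *In which norms does this residual converge at a rate independent of $\Theta$, and what is that rate?* We study

$$\|r\|_\beta=\|\Theta_B^\beta r\|,\qquad 0\le\beta\le1 .$$

The case $\beta=0$ measures the violation of the dual equations. At a central point, $\beta=1/2$ gives a multiple of the complementarity residual. The case $\beta=1$ measures the change of $\Delta x_B$ that would absorb the residual. With $p=1/\beta$, the norm agrees with $(\sum\theta_i|r_i|^p)^{1/p}$ up to a factor $\sqrt m$. The cases $\beta$ and $1-\beta$ are equivalent by transposition.

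Basis preconditioners were developed in [16, 18, 21]. Monteiro, O'Neal and Tsuchiya [15] bound $\kappa$ independently of $\Theta$ for a maximum weight basis, which settles $\beta=1/2$. For other norms, the bounds known to us are termination in $m$ steps and the $O(\sqrt\kappa\log(2\operatorname{cond}\Theta_B))$ steps given by equivalence of norms. Rozložník and Simoncini [20] observed that the residual of PCG with an indefinite preconditioner may fail to follow the error. For general matrices, neither the eigenvalues [9] nor the behaviour in another inner product [14] determine the convergence of GMRES.

Weight-independent bounds on projections are due to Stewart [23] and Todd [24], and were extended to complex weights by Bobrovnikova and Vavasis [4]. The iterative methods of [5, 11] address accuracy under extreme weights.

Our bounds use two quantities which depend only on $A$. Over all bases $F$ of $A$, let $\chi$ be the largest absolute row or column sum of the tableau $A_F^{-1}A$, and let $\ell$ be the largest number of nonzeros in one of its columns. If $\bar\chi$ is the usual Stewart-Todd constant, then $\bar\chi\le\chi\le\sqrt n\,\bar\chi$. Put

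$$\tau(\beta)=\frac{\pi}{4\arccos(1-2\beta)} .$$

Up to constants, we obtain the following numbers of steps for halving the residual. In the last two rows, $\eta>0$ is arbitrary and the constants depend on $\beta$ and $\eta$.

| Norm | Setting | Upper bound | Worst-case lower bound |
|---|---|---|---|
| $\beta=0$ | any $A$, any basis | $\sqrt\kappa(\ell\log\log\kappa+\log\kappa\chi)$ | $\sqrt\kappa\,\ell/\log^{3/2}\ell$ |
| $\beta=0$ | any $A$, maximum weight basis | $\chi^2\log\log\chi$ | $\chi^2/\log^{3/2}\chi$ |
| $0<\beta<1/2$ | any $A$, any basis | $\kappa^{1/(4\beta)}\log\kappa\chi$ | $\kappa^{\tau(\beta)-\eta}$ |
| $0<\beta<1/2$ | incidence matrix, any basis | $\kappa^{\tau(\beta)}\log\kappa n$ | $\kappa^{\tau(\beta)-\eta}$ |

For example, on networks the exponent for $\beta=1/4$ is exactly $3/4$. GMRES in the corresponding inner product satisfies the upper bounds, whereas PCG need not. The lower bounds apply to every method of the form (1), for sufficiently large values of the parameters. They use block diagonal examples with a maximum weight basis.

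The paper is organized as follows. Section 2 defines the iteration count and discusses PCG. Section 3 bounds the resolvent of $M$ independently of $\Theta$. Section 4 proves the upper and lower bounds, and Section 5 gives our conclusions.

## 2 The residual of a Krylov method

Put $M_\beta=\Theta_B^\beta M\Theta_B^{-\beta}$. Then $M_{1/2}=WW^T$ and $M_{1-\beta}=M_\beta^T$. It is convenient to write $\psi(z)=\phi(1+z)$. Let $\mathcal P_j$ be the set of real polynomials $\psi$ of degree at most $j$ with $\psi(-1)=1$, and define

$$\rho_j=\min_{\psi\in\mathcal P_j}\|\psi(M_\beta)\|,\qquad J_\beta(\varepsilon)=\min\{j:\rho_j\le\varepsilon\}.$$

This is the ideal GMRES problem of [10]. GMRES in the norm $\|\cdot\|_\beta$ reduces every residual by the factor $\varepsilon$ within $J_\beta(\varepsilon)$ steps. Since $J_\beta=J_{1-\beta}$, and $J_{1/2}(\varepsilon)=O(\sqrt\kappa\log(2/\varepsilon))$ is classical, we restrict attention to $\beta<1/2$.

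We will use four elementary facts.

1. We have $\ell\le\min(m,\chi)$. Indeed, a tableau column with $\ell\ge2$ nonzeros describes a minimal dependence among $\ell+1$ columns. Express the column with the smallest absolute coefficient through the others. This gives a tableau column with $\ell$ entries of modulus at least one.

2. For a maximum weight basis, $T_{ik}\ne0$ implies $\theta_i\ge\theta_k$. Hence $|W_{ik}|\le|T_{ik}|$ and $\|W\|\le\chi$, as in [15]. Conversely, if $T_{ik}\neq0$ always implies $\theta_i>\theta_k$, then $B$ is the unique maximum weight basis.

3. An *incidence matrix* is the node-arc matrix of a connected directed graph with the row of a root node removed. Its tableaux have entries $0,\pm1$, so $\chi\le n$. Splitting a nonbasic arc into parallel arcs of the same total weight leaves $M$ unchanged. In particular, one node joined to the root by a basic arc and sufficiently many lighter arcs realizes any positive $1\times1$ matrix $M$.

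4. For a direct sum, each of $\ell$, $\chi$ and the largest eigenvalue is the maximum over the summands. A direct sum of incidence matrices is an incidence matrix, obtained by identifying the roots.

Every $r^0$ occurs in (1), namely for the right-hand side $[r^0,0,0]$. The next lemma is a standard minimax device. It shows that lower bounds on $J_\beta$ also apply to methods which adapt their polynomial to $r^0$.

**Lemma 2.1.** *Fix $j$ and $\beta$. The direct sum of $m$ copies of a given system has an initial residual $r^0\neq0$ for which every method of the form (1) satisfies $\|r^j\|_\beta\ge\rho_j\|r^0\|_\beta$.*

*Proof.* The function $\operatorname{tr}(\psi(M_\beta)Y\psi(M_\beta)^T)$ is convex in $\psi\in\mathcal P_j$ and linear in $Y$. Its maximum over the compact convex set $\{Y\succeq0,\ \operatorname{tr}Y=1\}$ is $\|\psi(M_\beta)\|^2$. By the minimax theorem, some $Y$ makes it at least $\rho_j^2$ for all $\psi$. Form $r^0$ by stacking the columns of $\Theta_B^{-\beta}Y^{1/2}$. □

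### 2.1 The residual of the PCG method

The polynomial selected by PCG can be unsuitable even when $M$ is diagonal.

**Proposition 2.2.** *Let $0\le\beta<1/2$ and $j\ge1$. There is a system with an incidence matrix, a maximum weight basis, $\kappa=10$, $\ell=1$ and $\chi\le11$, on which PCG gives $\|r^j\|_\beta\ge4^j(j+1)^{-1/2}\|r^0\|_\beta$.*

*Proof.* Block substitution gives $[r,0,0]^TP^{-1}[r',0,0]=-r^T\Theta_BMr'$. If $M$ is nonsingular, PCG is therefore the conjugate gradient method for $H$ in the inner product $\Theta_BM$.

By facts 3 and 4 we may take $M=\operatorname{diag}(\lambda_1,\dots,\lambda_j,9)$, with distinct $\lambda_i\in(0,1)$, and $\Theta_B=\operatorname{diag}(1,\dots,1,\delta)$. Let $\Theta_B^\beta r^0$ be the vector of ones. The PCG polynomial $\psi\in\mathcal P_j$ minimizes

$$\sum_{i=1}^j\frac{\lambda_i}{1+\lambda_i}\psi(\lambda_i)^2+\frac9{10}\,\delta^{1-2\beta}\psi(9)^2 .$$

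As $\delta\to0$ the minimum tends to zero, so $\psi(z)\to\prod_i(\lambda_i-z)/(\lambda_i+1)$. The limit has modulus greater than $4^j$ at $z=9$. □

## 3 The resolvent of the preconditioned matrix

In this section $B$ is any basis. We estimate

$$Z_\beta(t)=(I+tM_\beta)^{-1}$$

for complex $t$. Lemma 3.1 treats $\beta=0$, Lemma 3.2 treats $\beta>0$, and Lemma 3.3 gives a wider sector for incidence matrices.

Let $t\neq0$ and $|\arg t|\le2\omega<\pi$. Define

$$D=\operatorname{diag}(d_i)=e^{-\mathrm i\arg t/2}\operatorname{diag}(\Theta_B,t\Theta_N),\qquad \Pi=A^T(ADA^T)^{-1}AD .$$

Every $d_i$ has argument in $[-\omega,\omega]$. Thus $ADA^T$ has positive definite real part and is nonsingular. Substituting $A=B[I,T]$ shows that

$$Z_0(t)\text{ is the }(B,B)\text{ block of }\Pi. \tag{3}$$

**Lemma 3.1.** *If $|\arg t|\le2\omega<\pi$, then $\|Z_0(t)\|\le\chi\sec^\ell\omega$. If $|t|\le1/(4\kappa)$, then $\|Z_0(t)\|\le8^\ell\chi$.*

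*Proof.* For a basis $F$, let $U_F$ be the $n\times n$ matrix which has $A_F^{-1}A$ in the rows $F$ and zeros elsewhere. Put

$$p_F(D)=\det(A_F)^2\det(D_F)/\det(ADA^T).$$

We use two standard consequences of the Cauchy-Binet formula [3, 13]:

$$\Pi^T=\sum_Fp_F(D)U_F,\qquad q_S(D):=\sum_{F\supseteq S}p_F(D)=\det(D_S)\det\big(A_S^T(ADA^T)^{-1}A_S\big).$$

These are rational identities in $D$, so they hold for complex weights.

Write $ADA^T=G^{1/2}YG^{1/2}$, where $G=A|D|A^T$. The Hermitian part of $Y$ is at least $(\cos\omega)I$, so $\|Y^{-1}\|\le\sec\omega$. For an independent set $S$, a QR factorization of $G^{-1/2}A_S$ then gives

$$|q_S(D)|\le(\sec\omega)^{|S|}\,q_S(|D|). \tag{4}$$

Fix a column $a_k$ of $A$. Consider the independent sets $S$ for which $a_k=Ag^S$ with a vector $g^S$ of support exactly $S$. They satisfy $|S|\le\ell$. Every basis $F$ contains exactly one of them, and column $k$ of $U_F$ is the corresponding $g^S$. Column $k$ of $\Pi^T$ therefore equals $\sum_Sq_S(D)g^S$. Applying (4) and regrouping by bases, we get the entrywise inequality

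$$|\Pi^T|\le\sec^\ell\omega\ \sum_Fp_F(|D|)\,|U_F| .$$

The numbers $p_F(|D|)$ are nonnegative and sum to one. Each $|U_F|$ has spectral norm at most $\sqrt{\|U_F\|_1\|U_F\|_\infty}\le\chi$. With (3) this proves the first claim.

The function $\log\|Z_0(t)\|$ is subharmonic for $|t|<1/\kappa$. At $t=e^{\mathrm i\vartheta}/(2\kappa)$ with $|\vartheta|<\pi$, it is at most $\log\chi+\ell\log\sec(\vartheta/2)$. The mean of $\log\sec(\vartheta/2)$ is $\log2$. On the concentric disc of half the radius the Poisson kernel is at most $3$, which proves the second claim. □

Next we interpolate between $\beta=0$, where positive $t$ cause no growth, and $\beta=1/2$, where the matrix is symmetric. The idea is the one used by Stein for Markov semigroups [22].

**Lemma 3.2.** *Let $0<\beta<1/2$, $0<\alpha<\pi/2$ and $\omega=2\beta\alpha$. If $|\arg t|\le2\omega$ or $|t|\le\kappa^{-1}\sin^2\omega$, then $\|Z_\beta(t)\|\le\chi\sec^3\alpha$.*

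*Proof.* Suppose that $|\operatorname{Im}w|\le\alpha$ and $0\le\lambda\le1$. Then $\gamma=\arg\cosh w$ satisfies $|\gamma|\le\alpha$, and $|\cosh w|\ge\cos\alpha$. Hence

$$|1+\lambda\sinh^2w|=\big|(1-\lambda)e^{-\mathrm i\gamma}+\lambda|\cosh w|^2e^{\mathrm i\gamma}\big|\ge\cos^3\alpha .$$

Since $M_{1/2}$ is symmetric with spectrum in $[0,\kappa]$, we obtain

$$\|Z_{1/2}(\kappa^{-1}\sinh^2w)\|\le\sec^3\alpha\qquad(|\operatorname{Im}w|\le\alpha). \tag{5}$$

Write the given $t$ as $\kappa^{-1}\sinh^2(w_1+\mathrm iw_2)$, with $w_1\ge0$ and $|w_2|\le\pi/2$. The number $\sinh(w_1+\mathrm iw_2)$ has modulus at least $|\sin w_2|$ and argument of modulus at least $|w_2|$. Either hypothesis on $t$ thus implies $|w_2|\le\omega$.

On the strip $0\le\operatorname{Re}\zeta\le1$ define

$$f(\zeta)=\Theta_B^{\zeta/2}\,Z_0\Big(\kappa^{-1}\sinh^2\big(w_1+\tfrac{\mathrm iw_2}{2\beta}\zeta\big)\Big)\,\Theta_B^{-\zeta/2}.$$

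By (5), $f$ is analytic and bounded. Imaginary powers of $\Theta_B$ are unitary, so $\|f\|\le\sec^3\alpha$ on $\operatorname{Re}\zeta=1$. On $\operatorname{Re}\zeta=0$ the matrix $Z_0$ is evaluated at a nonnegative number, so $\|f\|\le\chi$ by Lemma 3.1. The three lines theorem now bounds $f(2\beta)=Z_\beta(t)$. □

On a graph we can test the equations with a nonlinear function of the node potentials. The pointwise inequality (7) below, and the angle $\arccos(1-2/p)$, come from the $L^p$ theory of diffusion operators [6, 7, 12].

**Lemma 3.3.** *Let $A$ be an incidence matrix, $0<\beta<1/2$ and $0<\omega<\omega_\beta:=\arccos(1-2\beta)$. If $|\arg t|\le2\omega$, then*

$$\|Z_\beta(t)\|\le C_\beta\,m\,(\cos\omega-\cos\omega_\beta)^{-\beta}.$$

*Proof.* Put $p=1/\beta>2$. For a function $f$ on the nodes, let $\nabla f$ be the vector of its differences along the arcs. Column $k$ of $\Pi$ has the form $v=\nabla u$ and satisfies $ADv=d_ka_k$. Hence, for every $f$,

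$$\sum_id_iv_i\overline{(\nabla f)_i}=d_k\overline{(\nabla f)_k}. \tag{6}$$

Taking $f=u$ and real parts gives $|v_k|\le\sec\omega\le\sec\omega_\beta$.

The derivative of $\Phi(z)=|z|^{p-2}z$ in the direction $h$ is

$$|z|^{p-2}\Big(\frac p2h+\frac{p-2}2\,\frac z{\bar z}\,\bar h\Big).$$

Also $\int_0^1|z+\sigma h|^{p-2}d\sigma\ge2^{2-p}|h|^{p-2}/(p-1)$. Since $\cos\omega_\beta=(p-2)/p$, integration along the segment yields

$$\operatorname{Re}\Big(d_i\,h\,\overline{\Phi(z+h)-\Phi(z)}\Big)\ge\frac{p\,2^{1-p}}{p-1}(\cos\omega-\cos\omega_\beta)\,|d_i|\,|h|^p. \tag{7}$$

Add a constant to $u$ so that it vanishes at one end of arc $k$, and take $f=\Phi(u)$ in (6). The right side has modulus $|d_k||v_k|^{p-1}$. By (7), for every $i$,

$$|d_i|^\beta\,|\Pi_{ik}|\,|d_k|^{-\beta}\le C_\beta(\cos\omega-\cos\omega_\beta)^{-\beta}.$$

For $i,k\in B$ the left side is the modulus of an entry of $Z_\beta(t)$, by (3). □

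## 4 Convergence of the residual

Lemma 4.1 converts a resolvent bound into an iteration count, and Theorem 4.2 collects the upper bounds. Lemma 4.3, Theorem 4.4 and Corollary 4.5 establish sharpness in the Euclidean norm. Theorem 4.6 does so for the exponent $\tau(\beta)$.

### 4.1 Upper bounds

We use the classical Faber polynomials [8].

**Lemma 4.1.** *Let $0<\omega<\pi/2$ and $R\ge2$. Suppose that $\|Z_\beta(t)\|\le\Gamma$ whenever $|\arg t|\le2\omega$ or $|t|\le2/R$. Put $E=(4R)^{\pi/(4\omega)}$. Then, for $0<\varepsilon<1$,*

$$J_\beta(\varepsilon)\le\Big\lceil2E\log_2\frac{204\,ER\,\Gamma}{\varepsilon\sin2\omega}\Big\rceil .$$

*Proof.* Let

$$\Omega=\{-\tfrac12+\sigma e^{\mathrm i\vartheta}:0\le\sigma\le R,\ |\vartheta|\le\pi-2\omega\}.$$

The hypothesis forces the eigenvalues of $M_\beta$ into $[0,R/2)$, which lies in the interior of $\Omega$. On the two straight sides of $\Omega$ we have $|\arg(-z)|\le2\omega$ and $|z|\ge\frac12\sin2\omega$. On its arc we have $|z|\ge R/2$. As $(zI-M_\beta)^{-1}=z^{-1}Z_\beta(-1/z)$, Cauchy's formula gives

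$$\|\psi(M_\beta)\|\le\frac{3R\,\Gamma}{\sin2\omega}\max_\Omega|\psi|. \tag{8}$$

Let $\Psi$ map $\{|w|>1\}$ conformally onto the exterior of $\Omega$, fixing infinity with positive derivative. Let $\varphi$ be its inverse and put $g=\log|\varphi|$. The Faber polynomial $F_j$ is the polynomial part of $\varphi^j$. It is real by symmetry, and

$$F_j(z)=\frac1{2\pi\mathrm i}\oint_{|w|=1+1/j}\frac{w^j\,\Psi'(w)}{\Psi(w)-z}\,dw\qquad(z\in\Omega).$$

Koebe's quarter theorem, applied on the disc of radius $1/j$ about $w$, gives $|\Psi'(w)|\le4j|\Psi(w)-z|$. Thus $|F_j|\le16j$ on $\Omega$. By the maximum principle, $|F_j-\varphi^j|\le17j$ outside $\Omega$.

If $e^{jg(-1)}\ge34j$, take $\psi=F_j/F_j(-1)$. Otherwise take $\psi=1$. In both cases

$$\max_\Omega|\psi|\le34j\,e^{-jg(-1)} .$$

It remains to estimate $g(-1)$. Put $\zeta=-(z+\frac12)/(2R)$, and consider the sector $|\arg\zeta|<2\omega$, $|\zeta|<1$. On its radii $g\ge0$. On its arc $g\ge\log2$, by comparison with the Green function of the disc $|z+\frac12|\le R$. Therefore $g\ge(\log2)\operatorname{Re}\zeta^{\pi/(4\omega)}$ in the sector, and $g(-1)\ge(\log2)/E$. With (8) we obtain

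$$\rho_j\le\frac{102\,jR\,\Gamma}{\sin2\omega}\,2^{-j/E}\le\frac{204\,ER\,\Gamma}{\sin2\omega}\,2^{-j/(2E)}.\qquad\square$$

**Theorem 4.2.** *Let $\Theta$ be any positive diagonal matrix and $B$ any basis. Suppose that the eigenvalues of $H$ are at most $\kappa$, where $\kappa\ge3$, and let $0<\varepsilon\le1/2$.*

*(a) With an absolute constant $C$,*
$$J_0(\varepsilon)\le C\sqrt\kappa\,\big(\ell\log\log\kappa+\log(\kappa\chi/\varepsilon)\big).$$

*(b) For $0<\beta<1/2$,*
$$J_\beta(\varepsilon)\le C_\beta\,\kappa^{1/(4\beta)}\log(\kappa\chi/\varepsilon).$$

*(c) For $0<\beta<1/2$ and an incidence matrix $A$,*
$$J_\beta(\varepsilon)\le C_\beta\,\kappa^{\tau(\beta)}\log(\kappa n/\varepsilon).$$

*Proof.* Put $\delta=1/(2\log\kappa)<1/2$. We apply Lemma 4.1 with $\omega=(1-\delta)\omega_0$ and $R=O(\kappa)$. Since $1/(1-\delta)\le1+2\delta$ and $\kappa^{2\delta}=e$, we have $E=O(\kappa^{\pi/(4\omega_0)})$.

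For (a), take $\omega_0=\pi/2$ and $R=8\kappa$. Then $\sec\omega\le1/\delta$ and $\sin2\omega\ge2\delta$. Lemma 3.1 allows $\Gamma=\chi(8\log\kappa)^\ell$.

For (b), take $\omega_0=\pi\beta$ and $R=2\kappa/\sin^2\omega$. Lemma 3.2 with $\alpha=(1-\delta)\pi/2$ allows $\Gamma=\chi\delta^{-3}$.

For (c), take $\omega_0=\omega_\beta$ and $R=2\kappa/\sin^2(\pi\beta/2)$. Lemma 3.2 with $\alpha=\pi/4$ gives the bound $3n$ on the disc. Lemma 3.3 gives the bound $O(m\delta^{-\beta})$ on the sector.

In (b) and (c), $\sin2\omega$ is bounded below in terms of $\beta$. □

### 4.2 Lower bounds in the Euclidean norm

We first construct a network on which the residual stagnates for $\Omega(m/\log m)$ steps, although all eigenvalues nearly coincide.

**Lemma 4.3.** *Let $L$ be a positive multiple of $4$, and put $k=\lceil\log_2(20L)\rceil$. There is an incidence matrix with $m=kL$ and $n=3m$ which has the following property. For each $\eta>0$ there are weights, a maximum weight basis and a vector $r^0\neq0$ such that $\operatorname{spec}H\subset[2-\eta,2+\eta]$, $\|M\|\le3k$, and*

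$$\|\psi(M)r^0\|\ge0.8\,|\psi(-1)|\,\|r^0\|\qquad\text{whenever }\deg\psi\le L/4 .$$

*Proof.* The nodes are $(h,i)$, with $1\le h\le L$ and $1\le i\le k$. The symbols $(h,0)$ and $(0,k)$ denote the root. Two arcs enter $(h,i)$: a basic arc from $(h,i-1)$ and a nonbasic arc from $(h-1,k)$. Both have weight $\delta^{(h-1)k+i}$, where $0<\delta<1$. Thus the basis consists of $L$ paths, which we call legs. After each nonbasic arc is split into two equal parts, it is the maximum weight basis by fact 2.

For $v\in\mathbb R^m$ put $u_{h,i}=v_{h,1}+\dots+v_{h,i}$, with $u=0$ at the root. The component of $T^Tv$ on the nonbasic arc entering $(h,i)$ is $u_{h,i}-u_{h-1,k}$. In row $(h,i)$ of $M$, all other nonbasic arcs contribute $O(\delta)$. As $\delta\to0$, the matrix $H$ therefore tends to $H_*$, where

$$(H_*v)_{h,i}=2u_{h,i}-u_{h,i-1}-u_{h-1,k}.$$

This matrix is triangular with diagonal entries $2$. The absolute row and column sums of $H_*-I$ are at most $2k$. The first two claims follow for small $\delta$.

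Let $\gamma=1-2^{-k}$. Telescoping gives

$$\sum_{i=1}^k2^{i-1-k}(H_*v)_{h,i}=u_{h,k}-\gamma u_{h-1,k}.$$

Hence the vector $(w_*)_{h,i}=\gamma^{L-h}2^{i-1-k}$ satisfies $H_*^Tw_*=o$, where $o$ is the indicator of the last leg.

Put $w=H^{-T}o$, and let $r^0$ be its restriction to the first $3L/4$ legs. As $\delta\to0$, the ratio $\|r^0\|/\|w\|$ has a limit of at least $\gamma^L\sqrt{3/4}\ge0.95\sqrt{3/4}>0.8$. Take $\delta$ so small that the ratio exceeds $0.8$.

Each fundamental cycle meets at most two consecutive legs, so $H$ couples only adjacent legs. If $\deg\psi\le L/4$, then $\psi(M)r^0=\psi(-1)r^0+Hv$, where $v$ vanishes on the last leg. Consequently $w^T\psi(M)r^0=\psi(-1)\|r^0\|^2$. The Cauchy-Schwarz inequality completes the proof. □

We now use the Markov inequalities [19]. A polynomial of degree at most $j$ which is bounded by one on $[-1,1]$ has its $i$-th derivative bounded there by $j^{2i}/(1\cdot3\cdots(2i-1))$. The case $i=1$ implies, for any complex $z$ and $\deg\psi\le j$,

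$$\max_{1\le i\le20j^2}\Big|\psi\Big(\frac{i\,z}{20j^2}\Big)\Big|\ge0.9\max_{0\le\sigma\le1}|\psi(\sigma z)|. \tag{9}$$

**Theorem 4.4.** *There is an absolute constant $c_0>0$ with the following property. For every $\kappa\ge3$ and every sufficiently large $\ell_0$, there are an incidence matrix with $\ell\le\ell_0$ and $n\le(\kappa\ell_0)^{O(1)}$, weights and a maximum weight basis such that $\operatorname{spec}H\subset[1,\kappa]$ and*

$$J_0(1/2)\ge c_0\sqrt\kappa\ \ell_0/\log^{3/2}\ell_0 .$$

*Proof.* Take the network of Lemma 4.3, with $\eta=1$ and the largest $L$ for which $kL\le\ell_0$. Call its matrix $M'$. Put

$$\lambda=\kappa-1,\qquad j=\big\lfloor L\sqrt{\lambda/k}\,/100\big\rfloor .$$

Using facts 3 and 4, add $1\times1$ blocks with values $i\lambda/(20j^2)$, for $1\le i\le20j^2$. We show that $J_0(1/2)>j$.

Suppose that $\psi(z)=\sum_ic_iz^i$ belongs to $\mathcal P_j$ and $\|\psi(M)\|\le1/2$. By (9), $|\psi|\le1$ on $[0,\lambda]$. The Markov inequalities give $|c_i|\le(4j^2/\lambda)^i/(2i)!$. Since $(2i)!\ge(2i/e)^{2i}$, for $i>L/4$ we have

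$$|c_i|(3k)^i\le\Big(\frac{3e^2kj^2}{\lambda i^2}\Big)^i\le0.036^{\,i}.$$

These terms sum to less than $0.01$. The truncation $\tilde\psi$ of $\psi$ at degree $L/4$ therefore satisfies $|\tilde\psi(-1)|\ge0.99$ and $\|\tilde\psi(M')\|\le0.51$. This contradicts Lemma 4.3. □

**Corollary 4.5.** *Let $J^*(\chi_0)$ be the supremum of $J_0(1/2)$ over all dimensions, all $A$ with $\chi\le\chi_0$, all positive weights and their maximum weight bases. For large $\chi_0$, with positive absolute constants,*

$$c_0\,\chi_0^2/\log^{3/2}\chi_0\ \le\ J^*(\chi_0)\ \le\ C\,\chi_0^2\log\log\chi_0 .$$

*Proof.* For the upper bound, use Theorem 4.2(a) with $\ell\le\chi_0$ and $\kappa=1+\chi_0^2$, as facts 1 and 2 permit.

For the lower bound, repeat the preceding proof with the largest $L$ for which $3kL\le\chi_0$, and with $\lambda=(\chi_0-1)^2/2$. Realize a $1\times1$ block of value $\lambda'\le\lambda$ by the matrix $[1,\ \chi_0-1]$, with weights $1$ and $\lambda'/(\chi_0-1)^2\le1/2$. Every summand then has $\chi\le\chi_0$, and $L\sqrt{\lambda/k}$ has order $\chi_0^2/\log^{3/2}\chi_0$. □

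### 4.3 Lower bounds in the weighted norms

The last construction is a grid with geometric weights. It uses the known fact that nonsymmetric tridiagonal Toeplitz matrices have exponentially accurate approximate eigenvectors [17].

**Theorem 4.6.** *Fix $0<\beta<1/2$ and $\eta>0$. For all sufficiently large $\kappa$, there are an incidence matrix with $n\le\kappa^{O(1)}$, weights and a maximum weight basis such that $\operatorname{spec}H\subset[1,\kappa]$ and*

$$J_\beta(1/2)\ge\kappa^{\tau(\beta)-\eta}.$$

*Hence the exponent in Theorem 4.2(c) cannot be reduced, even if the logarithm is replaced by any fixed power of it.*

*Proof.* Constants in this proof depend only on $\beta$ and $\eta$.

*The grid.* Let $0<q<1$ and $\sigma>0$. The nodes are $(i,k)$, with $1\le i,k\le L$. A pair with a zero coordinate denotes the root. A basic arc of weight $q^{i+k}$ goes from $(i-1,k)$ to $(i,k)$. A nonbasic arc of weight $\sigma q^{i+k}$ goes from $(i,k-1)$ to $(i,k)$. We split the latter into $\lfloor\sigma\rfloor+1$ equal parts, so that fact 2 applies.

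Let $V$ be the $L\times L$ shift, $(Vv)_i=v_{i-1}$, and let $Q=\operatorname{diag}(q^i)$. Before the splitting,

$$T^T=(I-V)^{-1}\otimes(I-V),\qquad\Theta_B=Q\otimes Q,\qquad\Theta_N=\sigma Q\otimes Q .$$

Put $a=q^\beta$ and $b=q^{1-\beta}$. From $Q^\beta VQ^{-\beta}=aV$ and $Q^{\beta-1}V^TQ^{1-\beta}=bV^T$ we get $M_\beta=\sigma G$, where

$$G=G_1^{-1}\otimes G_2,\qquad G_1=(I-aV)(I-bV^T),\qquad G_2=(I-bV^T)(I-aV).$$

The norms of $G_1^{-1}$ and $G_2$ are bounded independently of $L$, and

$$\|G\|\le C_0:=\frac{(1+a)(1+b)}{(1-a)(1-b)}.$$

*An approximate eigenvalue.* Write $q=e^{-h}$. Let $\xi=\xi_0+\mathrm i\sqrt{\beta(1-\beta)}$, with $0<\xi_0<1-2\beta$, and put

$$\zeta_1=e^{h\xi},\qquad\zeta_2=e^{h(1-2\beta-\xi)},\qquad y_0=(1-a/\zeta_1)(1-b\zeta_1).$$

Both $\zeta_1$ and $\zeta_2$ solve $1+q-a/\zeta-b\zeta=y_0$. They have modulus greater than one and are distinct for small $h$.

As $h\to0$, we have $y_0/h^2\to(\beta+\xi)(1-\beta-\xi)$. At $\xi_0=0$ this product is

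$$2\beta(1-\beta)+\mathrm i(1-2\beta)\sqrt{\beta(1-\beta)},$$

whose argument is $\arcsin(1-2\beta)=\pi/2-\omega_\beta$. Fix $\xi_0$ and $h$ so small that $\omega:=\pi/2-\arg y_0$ lies in $(0,\pi/2)$ and $\pi/(4\omega)>\tau(\beta)-\eta/2$. Put

$$z_0=y_0/\bar y_0=e^{\mathrm i(\pi-2\omega)} .$$

Rows $2,\dots,L-1$ of both $G_1$ and $G_2$ have the nonzero entries $(-a,\,1+q,\,-b)$. Set $v_L=1$, and solve rows $L,L-1,\dots,2$ of $(G_2-y_0I)v=0$ in that order. Then $v_i$ is a combination of $\zeta_1^{i-L}$ and $\zeta_2^{i-L}$ with coefficients independent of $L$. The residual in row $1$ is thus $O(\varrho^L)$, where $\varrho=\max(|\zeta_1|^{-1},|\zeta_2|^{-1})<1$.

The same construction applies to $G_1$ with the value $\bar y_0$. The normalized tensor product $u$ of the two vectors satisfies

$$\|(G-z_0I)u\|\le C_1\varrho^L. \tag{10}$$

*The direct sum.* Put $R=(\kappa-1)/C_0$ and $j=\lfloor R^{\pi/(4\omega)}/10\rfloor$. Take the direct sum of the grids with $\sigma=iR/(20j^2)$, for $1\le i\le20j^2$. Then $\operatorname{spec}H\subset[1,\kappa]$.

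Let $\psi(z)=\sum_ic_iz^i$ belong to $\mathcal P_j$, and put $\Lambda=\max_{0\le\sigma\le R}|\psi(\sigma z_0)|$. Bernstein's growth inequality states that a polynomial of degree $j$ bounded by one on $[-1,1]$ has modulus at most $|w+\sqrt{w^2-1}|^j$ at $w$, with the branch of larger modulus. After an affine change of variable it gives

$$|\psi(z)|\le6^j\Lambda\quad(|z|\le R),\qquad\text{and hence}\qquad|c_i|R^i\le6^j\Lambda. \tag{11}$$

By (10), $\|(G^i-z_0^iI)u\|\le iC_0^{i-1}C_1\varrho^L$. With (11), for $0\le\sigma\le R$,

$$\|\psi(\sigma G)u-\psi(\sigma z_0)u\|\le C_2^{\,j}\varrho^L\Lambda .$$

Choose $L=O(j)$ so that $C_2^{\,j}\varrho^L\le0.1$. Then (9) yields $\|\psi(M_\beta)\|\ge0.8\Lambda$. Moreover $m=O(j^4)$ and $n=O(\kappa j^4)$.

*The lower bound on $\Lambda$.* Consider the sector $|\arg(-z)|<2\omega$, $|z|<R$. Since $\psi$ is real, $|\psi|\le\Lambda$ on both radii. On the arc we have (11). The map $(-z/R)^{\pi/(4\omega)}$ takes the sector onto a half disc. It shows that the harmonic measure of the arc at $z=-1$ is $\frac4\pi\arctan R^{-\pi/(4\omega)}$. As $\log|\psi|$ is subharmonic,

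$$0=\log|\psi(-1)|\le\log\Lambda+\frac4\pi R^{-\pi/(4\omega)}\,j\log6\le\log\Lambda+0.23 .$$

Thus $\rho_j\ge0.8\,e^{-0.23}>1/2$. Finally, $j\ge\kappa^{\tau(\beta)-\eta}$ for large $\kappa$. □

## 5 Conclusions

The eigenvalues of the basis-preconditioned augmented system do not by themselves give the classical rate for the Euclidean residual. The best Krylov method recovers that rate, up to a constant in the exponent and for every $\Theta$, after a delay. Up to logarithmic factors, the worst-case delay is $\ell\sqrt\kappa$ steps. For a maximum weight basis this squares the familiar count $O(\chi)$, again up to logarithmic factors.

Weighting the residual by a fixed power $\Theta_B^\beta$, with $0<\beta<1$, removes the dependence on $\ell$. For $\beta\neq1/2$ the price is a larger power of $\kappa$. On incidence matrices that power is exactly $\pi/(4\arccos|1-2\beta|)$. For general matrices and $0<\beta<1/2$, we have shown only that it lies between this value and $1/(4\beta)$. Its exact value in that case, and the effect of rounding errors, remain open.
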